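\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{How Gaussian is the kernel after one gradient step?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One gradient step of size $\eta$ makes the weights of a two-layer network non-Gaussian. The main theorem of Lobo, Loureiro, Tran-Thanh and Liu (2026) states that, in dimension $d$, replacing them by Gaussian weights of the same covariance moves the kernel by $\cO(\eta^4\ln^3 d/d^5)$ in Hilbert--Schmidt norm. We show that this rate is false under the stated assumptions, and give a short proof of the theorem with the optimal rate, $\cO(\eta^4/d^4)$. The proof is one Taylor expansion: the initialization smooths the activation, and the update agrees with its Gaussian substitute in all moments up to order three. The corrected rate still meets the accuracy requirement of that paper. We also obtain the rate $\eta^4/d^5$, without logarithms, for a Gaussian mixture in place of the Gaussian, and show that for ReLU the original statement holds only at the smallest admissible step size.
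\end{abstract}

\section{Introduction}

Feature learning changes the law of a network's first-layer weights, and with it the kernel and the function space that the network works in. Gaussian weights give tractable kernels, but trained weights are not Gaussian, even after a single step.

\citet{lobo2026} deal with this by replacing the post-update kernel $k_1^*$ by the kernel $k_1$ of a Gaussian with the same covariance. Their main theorem (Section~3.2 of their paper) bounds the error and describes the spectrum of $k_1$. Their argument compares characteristic functions, applies Fourier inversion after a smooth cutoff, and then truncates the inputs and estimates the tails. This leads us to ask:
\begin{center}
\emph{Is there an elementary reason for the two kernels to be close, and how close are they?}
\end{center}
The theorem cannot be proved as stated, because its rate is too small by a factor $d/\ln^3 d$. We prove it with the best possible rate, keeping its hypotheses and its other conclusions. There are three contributions.

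\paragraph{1. A short proof of the Gaussian approximation:} In Section~\ref{sec:main} we bound the error by $\cO(\eta^4/d^4)$ for every Lipschitz activation (Theorem~\ref{thm:main}). The proof rests on Taylor's formula and Cauchy--Schwarz. It needs no Fourier analysis, truncation or tail bound.

\paragraph{2. A matching lower bound:} In Section~\ref{sec:sharp} we give a smooth bounded activation for which the error is $\Omega(\eta^4/d^4)$ at every admissible target and step size (Theorem~\ref{thm:lower}). We then show how to change the approximating kernel so that the rate $\eta^4/d^5$ becomes true (Theorem~\ref{thm:mixture}).

\paragraph{3. The ReLU activation:} In Section~\ref{sec:relu} we show that the leading error cancels for ReLU. The stated rate then holds when $\eta=\Theta(\sqrt d)$ and fails for all larger admissible steps (Theorem~\ref{thm:relu}).

\medskip
The whole proof of Theorem~\ref{thm:main} consists of Appendices~\ref{app:moments}, \ref{app:lemma} and~\ref{app:main}. It does not use the other three theorems.

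\subsection{Related works}

The rank-one description of the first gradient step comes from \citet{ba2022}, and was developed for larger steps by \citet{dandi2023}, \citet{moniri2023} and \citet{cui2024}. The closest work is \citet{lobo2026}, from which we take the setting, the kernel $k_1$, and the change of variables that gives its spectrum. We know of no other proof or correction of their theorem.

Comparing expectations by Taylor expansion and moment matching is the method of \citet{lindeberg1922}; see also \citet{chatterjee2006}. It has been applied to networks with independent non-Gaussian weights by \citet{hanin2021}, \citet{bala2025} and \citet{giovagnini2026}, the last of whom also exploit smoothing by Gaussian biases. \citet{chen2020} use Hermite expansions to show that, in fixed dimension, the first unmatched moment governs the distance between Gaussian-smoothed measures. What we need in addition is a derivative bound that is uniform in $d$ (Lemma~\ref{lem:smooth}). It has a precursor in \citet{lobo2026}: for a different purpose, the remainder in their expansion of $k_1$, they move four derivatives onto a bivariate Gaussian density and use inverse-Wishart moments. We use an orthogonal projection instead, so no matrix has to be inverted.

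\section{Problem Setting and Preliminaries}

The data are $n$ independent samples
\[
y_i=g(\ip{w^*}{x_i})+\varepsilon_i,\qquad x_i\sim\rho:=\cN(0,I_d),\qquad \|w^*\|=1,
\]
where the noise is centered, sub-Gaussian and independent of the inputs. The network has $m$ neurons and activation $\sigma$. We adopt the hypotheses of \citet{lobo2026}.

\begin{assumption}\label{ass}~
\begin{enumerate}
\item (\textbf{Initialization}) A neuron starts from $w\sim\cN(0,I_d/d)$ and $a\sim\cN(0,1/m)$, independent of each other and of the data.
\item (\textbf{Scaling}) As $d\to\infty$, the ratios $\alpha=n/d$ and $\beta=m/d$ are fixed, and $\eta=\Theta(d^\zeta)$ with $\zeta\in[1/2,1)$.
\item (\textbf{Activation and target}) The function $\sigma$ is Lipschitz. The link $g$ is bounded and Lipschitz, with $\E g(t)=0$ and $\mu_1:=\E g'(t)\ne0$ for $t\sim\cN(0,1)$.
\end{enumerate}
\end{assumption}

As in their theorem, the updated weight and its rescaled covariance are defined by
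\[
z:=w+\frac{\mu_1\eta}{n\sqrt m}\,a\sum_{i=1}^n y_ix_i,\qquad \Gamma:=d\,\E[zz^\top].
\]
For inputs $x,x'$ put $G(u):=\sigma(\ip ux)\sigma(\ip u{x'})$. The three kernels are
\[
k_0(x,x'):=\E\,G(w),\qquad k_1^*(x,x'):=\E\,G(z),\qquad k_1(x,x'):=\E_{u\sim\cN(0,\Gamma/d)}G(u),
\]
where $k_1^*$ averages over $w$, $a$ and the data. We write $T_1^*$ and $T_1$ for the integral operators of $k_1^*$ and $k_1$ on $L^2(\rho)$. The bound stated by \citet{lobo2026} under Assumption~\ref{ass} is
\begin{equation}\label{eq:claim}
\|T_1^*-T_1\|_{\rm HS}=\cO(\eta^4\ln^3d/d^5).
\end{equation}

\paragraph{Notation:} The Euclidean norm is $\|\cdot\|$, and $\|X\|_p:=(\E\|X\|^p)^{1/p}$ for a random variable or vector $X$. The norm of a kernel in $L^2(\rho\otimes\rho)$ is $\|\cdot\|_\otimes$; it equals the Hilbert--Schmidt norm of its operator. We set $\Pi:=I_d-w^*w^{*\top}$ and $D^jF(u)[h]:=\partial_t^jF(u+th)|_{t=0}$. We take $d\ge2$, and constants never depend on $d$.

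\section{Gaussian approximation by moment matching}\label{sec:main}

\subsection{The update and its Gaussian substitute}

Let
\[
\kappa:=\frac{\mu_1^2\eta^2}{m^2}=\Theta\Big(\frac{\eta^2}{d^2}\Big),\qquad v:=\frac1n\sum_{i=1}^ny_ix_i,\qquad M:=\E[vv^\top],\qquad \tau:=\frac{\E y_1^2}{\alpha}>0 .
\]
Note that $\kappa\to0$ and $1/d=\cO(\kappa)$. With $b:=\operatorname{sign}(\mu_1)\sqrt m\,a\sim\cN(0,1)$, define
\[
\xi:=\sqrt\kappa\,b\,v,\qquad \xi'\sim\cN(0,\kappa M)\ \text{ independent of $w$}.
\]
Then $z=w+\xi$, $\Gamma=I_d+d\kappa M\succeq I_d$, and $w+\xi'\sim\cN(0,\Gamma/d)$. Both kernels are therefore averages of one kernel-valued function:
\begin{equation}\label{eq:K}
k_1^*=\E K(\xi),\qquad k_1=\E K(\xi'),\qquad\text{where } K(u):=\E_w\,G(w+u).
\end{equation}
The vectors $\xi$ and $\xi'$ are symmetric and have the same covariance, so their moments agree up to order three. Both have size $\sqrt\kappa$ (Lemma~\ref{lem:moments}), and the derivatives of $K$ are bounded uniformly in $d$ (Lemma~\ref{lem:smooth}). This gives an error of order $(\sqrt\kappa)^4$.

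\subsection{The approximation theorem}

Our main result is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, $k_1(x,x')=k_0(\Gamma^{1/2}x,\Gamma^{1/2}x')$ and
\[
\|T_1^*-T_1\|_{\rm HS}=\|k_1^*-k_1\|_\otimes=\cO(\eta^4/d^4).
\]
Moreover, let $\nu=\cN(0,\Gamma)$ be the image of $\rho$ under $\Gamma^{1/2}$, and let $k_0=\sum_i\omega_i\,e_i\otimes e_i$ be the spectral decomposition of $k_0$ with respect to $\nu$. Then that of $k_1$ with respect to $\rho$ is
\[
k_1(x,x')=\sum_i\omega_i\,e_i(\Gamma^{1/2}x)\,e_i(\Gamma^{1/2}x').
\]
\end{theorem}

\begin{remark}
By Lemma~\ref{lem:moments}, $\Gamma=AI_d+Bw^*w^{*\top}$ with $A=1+\kappa\tau$ and $B/d=\kappa(\mu_1^2+\cO(1/d))$. To pass from $k_1^*$ to $k_1$, \citet{lobo2026} require an error $o(d^{-c}B/d)$ for some $c>0$. Our bound is $\cO(B^2/d^2)$, which meets this requirement for every $c<2-2\zeta$.
\end{remark}

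\section{Optimality of the rate}\label{sec:sharp}

\subsection{A counterexample to the stated bound}

Testing both operators on the constant function already separates them. The computation is in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
Let $\sigma(t)=\cos t+\sin t$. For every link, noise and scaling allowed by Assumption~\ref{ass},
\[
\liminf_{d\to\infty}\ \kappa^{-2}\,\|T_1^*-T_1\|_{\rm op}\ \ge\ e^{-1}\tau(\tau+2\mu_1^2)>0 .
\]
Hence $\|T_1^*-T_1\|_{\rm HS}=\Theta(\eta^4/d^4)$, and \eqref{eq:claim} is false.
\end{theorem}

\begin{remark}[The missing factor $d$]
The proof in \citet[Appendix~C.1]{lobo2026} bounds the variance of $\kappa\ip vt^2$ by $\cO(\eta^4/d^5)$ without tracking the length of the test vector $t$. It then takes $t$ to be a linear combination of two inputs, whose lengths are of order $\sqrt d$. For $t\perp w^*$ with $\|t\|^2=d$, Lemma~\ref{lem:moments} shows that this variance is $\kappa^2(3d^2\,\E S^4-\tau^2)\ge2\tau^2\kappa^2$, where $S^2=n^{-2}\sum_i y_i^2$.
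\end{remark}

\begin{remark}
Defining $k_1^*$ conditionally on the data does not reduce the error: by Jensen's inequality, the expected distance of that random kernel from $k_1$ is at least $\|k_1^*-k_1\|_\otimes$.
\end{remark}

\subsection{Recovering the faster rate with a mixture}

The part of $v$ orthogonal to $w^*$ has squared length close to $\tau$. It contributes about $\kappa\tau b^2$ to $\|\xi\|^2$, an amount that varies between neurons, whereas in $\|\xi'\|^2$ it is replaced by its mean $\kappa\tau$. If we keep $b$ and make only $v$ Gaussian, we gain the factor $1/d$; see Appendix~\ref{app:mixture}.

\begin{theorem}\label{thm:mixture}
Let $\tilde v$ be a Gaussian vector with the mean and covariance of $v$, independent of $(w,b)$, and let $\tilde k_1(x,x'):=\E\,G(w+\sqrt\kappa\,b\,\tilde v)$. Under Assumption~\ref{ass},
\[
\|k_1^*-\tilde k_1\|_\otimes=\cO(\eta^4/d^5).
\]
\end{theorem}

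\section{Example: the ReLU activation}\label{sec:relu}

ReLU is the main example of \citet{lobo2026}. Its homogeneity cancels the error of order $\kappa^2$, but not the next one. The proof is in Appendix~\ref{app:relu}.

\begin{theorem}\label{thm:relu}
Let $\sigma(t)=\max(0,t)$. Under Assumption~\ref{ass}, $\|T_1^*-T_1\|_{\rm HS}=\cO(\eta^6/d^6)$, and this order is attained whenever $\zeta>1/2$. Consequently \eqref{eq:claim} holds for ReLU if and only if $\zeta=1/2$, in which case it holds without the logarithm.
\end{theorem}

\section{Conclusion}

The post-update kernel is close to its Gaussian counterpart because the initialization smooths the activation and the update is small and symmetric. This gives the error $\cO(\eta^4/d^4)$, which cannot be improved over the class of Lipschitz activations. The spiked Gaussian is thus valid to first order in $B/d$. A study of higher-order terms should keep the dependence on the second-layer weight, as the mixture of Theorem~\ref{thm:mixture} does.

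\appendix

\section{Properties of the update}\label{app:moments}

\begin{lemma}\label{lem:moments}
Let $V:=\ip v{w^*}$ and $S:=n^{-1}(\sum_iy_i^2)^{1/2}$. Then $v$ has the law of $Vw^*+SN$, where $N\sim\cN(0,\Pi)$ is independent of $(V,S)$, and
\[
M=\E[V^2]\,w^*w^{*\top}+\frac\tau d\,\Pi .
\]
For each fixed integer $p\ge2$,
\[
\E V^p=\mu_1^p+\cO(1/d),\qquad \|S\|_p=\cO(d^{-1/2}),\qquad \|\xi\|_p+\|\xi'\|_p=\cO(\sqrt\kappa).
\]
\end{lemma}

\begin{proof}
The Gaussian vectors $\Pi x_i$ are independent of all the pairs $(y_l,\ip{w^*}{x_l})$. Conditioning on these pairs gives the law of $v$, and $\E S^2=\tau/d$ gives $M$.

The variable $V$ is the average of the i.i.d.\ variables $y_i\ip{w^*}{x_i}$. They have all moments, and mean $\mu_1$ by Gaussian integration by parts. In the expansion of $V^p$, only a fraction $\cO(1/n)$ of the terms repeat an index, which gives $\E V^p$. The triangle inequality in $L^{p/2}$ gives $\|S\|_p^2\le\|y_1\|_p^2/n$. Applied in an eigenbasis, it also gives $\|X\|_p\le C_p\|X\|_2$ for every centered Gaussian vector $X$. Hence $\|N\|_p=\cO(\sqrt d)$ and $\|v\|_p=\cO(1)$, so $\|\xi\|_p=\cO(\sqrt\kappa)$. Finally, $\|\xi'\|_p\le C_p\|\xi'\|_2=C_p\|\xi\|_2$.
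\end{proof}

\section{A technical lemma and its proof}\label{app:lemma}

For fixed $x,x'$, the function $K$ in \eqref{eq:K} is the convolution of a Gaussian density with a function of at most quadratic growth. It is therefore smooth, and its derivatives grow at most quadratically. After averaging over the inputs, the bounds are uniform in $d$.

\begin{lemma}\label{lem:smooth}
For each $j\ge1$ there is a constant $C$, depending only on $j$ and $\sigma$, such that
\[
\|D^jK(u)[h]\|_\otimes\le C\,(1+\|u\|)^2\,\|h\|^j\qquad\text{for all }u,h\in\R^d .
\]
\end{lemma}

\begin{proof}
Assume $h\neq0$. Let $P$ be the orthogonal projection onto $\operatorname{span}(x,x')$. Almost surely $P$ has rank two and $e:=Ph/\|Ph\|$ is defined. Since $G(w+u+th)=G(w+u+tPh)$, differentiating the density of $w$ along $Ph$ gives
\[
D^jK(u)[h]=\big(\sqrt d\,\|Ph\|\big)^j\ \E_w\big[G(w+u)\,\mathrm{He}_j(\sqrt d\,\ip we)\big].
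\]
Here $\mathrm{He}_j$ is the $j$th Hermite polynomial, whose second moment under $\cN(0,1)$ is $j!$. By Cauchy--Schwarz, first in $w$ and then in $(x,x')$,
\begin{equation}\label{eq:cs}
\|D^jK(u)[h]\|_\otimes^4\le (j!)^2\cdot d^{2j}\,\E_{x,x'}\|Ph\|^{4j}\cdot\E_{x,x',w}\,G(w+u)^4 .
\end{equation}

By rotation invariance, $\E\|Ph\|^{4j}=c\,\|h\|^{4j}$ with $c$ independent of $h$. Averaging this identity over $h\sim\cN(0,I_d)$ gives $\E(\chi_2^2)^{2j}=c\,\E(\chi_d^2)^{2j}\ge c\,d^{2j}$. So the middle factor in \eqref{eq:cs} is at most $C\|h\|^{4j}$.

Given $w$, the variables $\ip{w+u}x$ and $\ip{w+u}{x'}$ are independent $\cN(0,\|w+u\|^2)$. Since $|\sigma(t)|\le C(1+|t|)$, the last factor in \eqref{eq:cs} is at most $C\,\E(1+\|w+u\|)^8\le C'(1+\|u\|)^8$.
\end{proof}

\section{Proofs of the main results}

Let $Q_j(u):=D^jK(0)[u]/j!$. For fixed $x,x'$, this is a homogeneous polynomial of degree $j$ in $u$.

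\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Taylor's formula gives
\[
K(u)=\sum_{j=0}^3Q_j(u)+R(u),\qquad R(u)=\frac16\int_0^1(1-t)^3\,D^4K(tu)[u]\,dt ,
\]
and Lemma~\ref{lem:smooth} gives $\|R(u)\|_\otimes\le C(1+\|u\|)^2\|u\|^4$. The moments of $\xi$ and $\xi'$ agree up to order three, so $\E Q_j(\xi)=\E Q_j(\xi')$ for $j\le3$. By \eqref{eq:K}, Minkowski's inequality and Lemma~\ref{lem:moments},
\[
\|k_1^*-k_1\|_\otimes\le\E\|R(\xi)\|_\otimes+\E\|R(\xi')\|_\otimes=\cO(\kappa^2)=\cO(\eta^4/d^4).
\]

Next, $\Gamma^{1/2}w\sim\cN(0,\Gamma/d)$ and $\ip{\Gamma^{1/2}w}x=\ip w{\Gamma^{1/2}x}$, so $k_1(x,x')=k_0(\Gamma^{1/2}x,\Gamma^{1/2}x')$. As $\Gamma$ is invertible, $f\mapsto f\circ\Gamma^{1/2}$ is a unitary map from $L^2(\nu)$ onto $L^2(\rho)$. By the identity just proved, it conjugates the operator of $k_0$ on $L^2(\nu)$ to $T_1$. It therefore carries the eigenpairs $(\omega_i,e_i)$ to $(\omega_i,e_i\circ\Gamma^{1/2})$, and the expansion of $k_0$ to that of $k_1$.
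\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
Put $\theta:=d/(d+2)$. Two Gaussian integrals give
\[
\E_x\,\sigma(\ip ux)=e^{-\|u\|^2/2},\qquad \E_w\,e^{-\|w+u\|^2}=\theta^{d/2}e^{-\theta\|u\|^2}.
\]
Thus $\E_{x,x'}K(u)=\theta^{d/2}e^{-\theta\|u\|^2}$. For the constant function $1$, which has unit norm in $L^2(\rho)$,
\begin{align*}
\ip{1}{(T_1^*-T_1)1}&=\theta^{d/2}\big(\E e^{-\theta\|\xi\|^2}-\E e^{-\theta\|\xi'\|^2}\big)\\
&=\tfrac12\theta^{d/2+2}\big(\E\|\xi\|^4-\E\|\xi'\|^4\big)+\cO(\kappa^3).
\end{align*}
Here we used $|e^{-s}-1+s-s^2/2|\le s^3/6$ for $s\ge0$, the equality $\E\|\xi\|^2=\E\|\xi'\|^2$, and Lemma~\ref{lem:moments}. The fourth moments satisfy
\[
\E\|\xi\|^4=3\kappa^2\,\E\|v\|^4\ge3\kappa^2(\Tr M)^2,\qquad \E\|\xi'\|^4=\kappa^2\big((\Tr M)^2+2\Tr(M^2)\big).
\]
Hence
\[
\|T_1^*-T_1\|_{\rm op}\ge\theta^{d/2+2}\kappa^2\big((\Tr M)^2-\Tr(M^2)\big)-\cO(\kappa^3).
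\]
By Lemma~\ref{lem:moments}, $\Tr M\to\mu_1^2+\tau$ and $\Tr(M^2)\to\mu_1^4$. Since $\theta^{d/2+2}\to e^{-1}$, the lower bound follows. Theorem~\ref{thm:main} gives the matching upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mixture}}\label{app:mixture}

\begin{proof}
Let $F(u):=\E_bK(\sqrt\kappa\,b\,u)$, so that $k_1^*=\E F(v)$ and $\tilde k_1=\E F(\tilde v)$. Write $\|D^jF(u)\|$ for the norm of the derivative as a $j$-linear map into $L^2(\rho\otimes\rho)$. Lemma~\ref{lem:smooth} and polarization give the first bound below. The second follows by integration, because $F$ is even and so $D^3F(0)=0$:
\[
\|D^4F(u)\|\le C\kappa^2(1+\|u\|)^2,\qquad \|D^3F(u)\|\le C\kappa^2(1+\|u\|)^3 .
\]

Write $v=\mu_1w^*+\sum_i\delta_i$ with centered summands $\delta_i:=(y_ix_i-\mu_1w^*)/n$. Likewise write $\tilde v=\mu_1w^*+\sum_i\tilde\delta_i$ with independent centered Gaussians $\tilde\delta_i$ of the same covariance. Then
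\[
\|\delta_i\|_p+\|\tilde\delta_i\|_p=\cO(d^{-1/2}),\qquad \|\ip{\delta_i}{w^*}\|_p=\cO(1/d).
\]
Replace $\delta_i$ by $\tilde\delta_i$, one index at a time. At step $i$, let $u$ be $\mu_1w^*$ plus the other $n-1$ summands. It is independent of $(\delta_i,\tilde\delta_i)$, and expanding the fourth power gives $\E\|u\|^4=\cO(1+n^2/d^2)=\cO(1)$.

Expand $F(u+\delta_i)$ and $F(u+\tilde\delta_i)$ around $u$ to order three. The terms of order at most two have equal means, and the remainders have expected norm $\cO(\kappa^2/d^2)$. Both $\tilde\delta_i$ and $\Pi\delta_i=y_i\Pi x_i/n$ are symmetric, so $D^3F(u)[\tilde\delta_i]$ and $D^3F(u)[\Pi\delta_i]$ have mean zero. Subtracting the latter from $D^3F(u)[\delta_i]$ and using trilinearity,
\[
\big\|\E\,D^3F(u)[\delta_i]\big\|_\otimes\le3\,\E\|D^3F(u)\|\cdot\E\big[\|\delta_i\|^2\,|\ip{\delta_i}{w^*}|\big]=\cO(\kappa^2/d^2).
\]
The $n$ steps together cost $\cO(\kappa^2/d)=\cO(\eta^4/d^5)$.
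\end{proof}

\subsection{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

\begin{proof}
By Lemma~\ref{lem:moments}, both updates have the law of $\sqrt\kappa\,(Lw^*+JN)$, with $N$ independent of $(L,J)$, where
\begin{equation}\label{eq:LJ}
(L,J)=(bV,\ bS)\ \text{ for }\xi,\qquad (L,J)=\big(b\|V\|_2,\ \sqrt{\tau/d}\big)\ \text{ for }\xi' .
\end{equation}
In both cases $\E L^2=\E V^2$, $\E L^4=3\mu_1^4+\cO(1/d)$ and $\|J\|_p=\cO(d^{-1/2})$.

\medskip\noindent\textbf{Upper bound:} Expand $K$ as in Appendix~\ref{app:main}, now to order five. The odd terms have mean zero, so
\[
\|k_1^*-k_1\|_\otimes\le\|\E Q_4(\xi)-\E Q_4(\xi')\|_\otimes+\cO(\kappa^3).
\]
By homogeneity, $\E_wG(\sqrt s\,w+u)=sK(u/\sqrt s)$. The left side solves the heat equation $\partial_s=\Delta_u/(2d)$, so differentiating at $s=1$ gives
\[
\frac1{2d}\Delta K(u)=K(u)-\tfrac12\ip u{\nabla K(u)} .
\]
Comparing quadratic Taylor terms gives $\Delta Q_4=2d\,(Q_2-Q_2)=0$. On $Q_4$ and its derivatives, the Laplacian $\Delta_\perp$ in the directions orthogonal to $w^*$ thus acts as $-\partial_{w^*}^2$. Consequently
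\[
\E_N\,Q_4(Lw^*+JN)=\Big(1+\frac{J^2}2\Delta_\perp+\frac{J^4}8\Delta_\perp^2\Big)Q_4(Lw^*)=(L^4-6L^2J^2+3J^4)\,Q_4(w^*).
\]
So each of $\E Q_4(\xi)$ and $\E Q_4(\xi')$ equals $\kappa^2(3\mu_1^4+\cO(1/d))\,Q_4(w^*)$. Since $\|Q_4(w^*)\|_\otimes=\cO(1)$ by Lemma~\ref{lem:smooth}, the error is $\cO(\kappa^2/d+\kappa^3)=\cO(\kappa^3)$. When $\zeta=1/2$, this is $\cO(\eta^4/d^5)$.

\medskip\noindent\textbf{Lower bound:} Let $\zeta>1/2$, so that $1/d=o(\kappa)$. Let $Z:=w+\sqrt\kappa\,(Lw^*+JN)$ in either case of \eqref{eq:LJ}, and let $T$ be the corresponding operator. Put $Y:=\ip Z{w^*}$ and $H:=\|Z\|^2-1$. Then $\|Y\|_p=\cO(\sqrt\kappa)$, and expanding the square gives $\|H\|_p=\cO(d^{-1/2}+\kappa)$.

We test against $f(x):=\ip{w^*}x^2-1$, whose squared norm is $2$. For fixed $Z$ and $t:=\ip Zx/\|Z\|$, we have $\E[f\mid t]=(t^2-1)Y^2/\|Z\|^2$ and $\E[(t^2-1)\sigma(t)]=1/\sqrt{2\pi}$. Hence
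\[
2\pi\ip f{Tf}=\E\frac{Y^4}{\|Z\|^2}=\E\big[Y^4(1-H)\big]+\E\frac{Y^4H^2}{\|Z\|^2}.
\]
The last integrand is at most $2Y^4H^2$ if $\|Z\|^2\ge1/2$, and at most $1\le(2H)^8$ otherwise. Its mean is therefore $\cO(\kappa^2/d+\kappa^4+d^{-4})=o(\kappa^3)$. Averaging over $\Pi w$ and $N$ gives $\E[H\mid Y,J]=Y^2+\kappa(d-1)J^2-1/d$, so
\[
2\pi\ip f{Tf}=\E Y^4-\E Y^6-\kappa(d-1)\,\E[Y^4J^2]+o(\kappa^3).
\]

We compare the two cases term by term. The values of $\E Y^4=3/d^2+6\kappa\,\E L^2/d+\kappa^2\,\E L^4$ differ by $\cO(\kappa^2/d)=o(\kappa^3)$. By the law of large numbers and the moment bounds of Lemma~\ref{lem:moments}, the following limits hold in every $L^p$: $Y/\sqrt\kappa\to\mu_1b$ in both cases, while $dJ^2\to\tau b^2$ for $\xi$ and $dJ^2=\tau$ for $\xi'$. Thus the values of $\E Y^6$ differ by $o(\kappa^3)$, and
\[
2\pi\ip f{(T_1^*-T_1)f}=-\mu_1^4\tau\,(\E b^6-\E b^4)\,\kappa^3+o(\kappa^3)=-(12\mu_1^4\tau+o(1))\,\kappa^3 .
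\]
So the error is $\Omega(\eta^6/d^6)$. This exceeds the rate in \eqref{eq:claim} by a factor of order $d^{2\zeta-1}/\ln^3d\to\infty$.
\end{proof}

\end{document}
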